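# Sharp dependence on the Lipschitz constant in proximal-like methods for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the proximal-like method of Bao, Fang and Li, which uses a most violated constraint control, depends on the Lipschitz constant $l$ of the bifunction. Their Lipschitz assumption cannot be dropped: on a monotone problem in $\mathbb R^3$ satisfying all their other hypotheses, a run converges to a non-solution. The situation changes if the selected constraint is linearized before the proximal step, which leaves the method unchanged for variational inequalities. If a Minty solution exists, every well-defined run then converges to one, without Lipschitz or error bound assumptions. Moreover, fix a convex body in $\mathbb R^n$, $n\ge2$, a bound on the gap function and the parameters of the method. If the linearizations have slope at most $l$, a gap of at most $\varepsilon$ is reached in $O(\varepsilon^{-2}\log^{n-1}l+\log^n l)$ iterations, in place of the usual $O(\varepsilon^{-2}l^2)$. For every control parameter $\eta<1$, this order is attained by monotone variational inequalities on the cube.

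## 1. Introduction

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex. Throughout, $f:K\times K\to\mathbb R$ is continuous, vanishes on the diagonal and is convex in its second argument. The equilibrium problem (EP) of [6] is to

$$\text{find } \bar x\in K \text{ with } f(\bar x,y)\ge0\quad\text{for each } y\in K.$$

We associate with it the gap function and the set of Minty solutions,

$$G(x):=\sup_{y\in K}f(y,x)\in[0,+\infty],\qquad S:=\{x\in K:G(x)=0\}.$$

Thus $S$ is the intersection of the sets $L_f(y):=\{x\in K:f(y,x)\le0\}$. Every point of $S$ solves EP [9, Theorem 2.1]. We call $f$ monotone if $f(x,y)+f(y,x)\le0$ on $K\times K$. The case $f(y,x)=\langle F(y),x-y\rangle$ is the variational inequality (VI) with operator $F$.

Building on the projection method of Iusem and Sosa [9], Bao, Fang and Li proposed the following scheme [3, Algorithm 1.3]. Here $\{\alpha_k\}\subseteq[\underline\alpha,\bar\alpha]\subset(0,+\infty)$. They take $\eta\in(0,1)$, and we also allow $\eta=1$.

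**Algorithm BFL.**

**Step 0:** Choose $x^0\in K$ and let $k:=0$.

**Step 1:** Choose $y^k\in K$ with $f(y^k,x^k)\ge\eta G(x^k)$.

**Step 2:** Let $x^{k+1}$ minimize $[f(y^k,\cdot)]_++\frac1{2\alpha_k}\|\cdot-x^k\|^2$ over $K$.

**Step 3:** Increase $k$ by one and return to Step 1.

Their result for this scheme [3, Theorem 4.4] assumes that $L:=\bigcap_kL_f(y^k)$ is nonempty and that the following hold on each bounded subset of $K$, for some $\gamma,l>0$.

**E1.** $\mathrm d(x,L_f(y^k))\le\gamma[f(y^k,x)]_+$ for all $k$.

**E2.** $\mathrm d(x,L)\le\gamma\sup_k[f(y^k,x)]_+$.

**P3.** All the functions $f(y,\cdot)$, $y\in K$, are $l$-Lipschitz.

The conclusion is linear convergence to a solution, with eventual ratio $(1-\eta^2/(\gamma l)^2)^{1/2}$. Without error bounds, the argument going back to Polyak [11] gives $G(x^k)\le\varepsilon$ for some $k=O(l^2\varepsilon^{-2})$.

Both estimates are quadratic in $l$, which can be very large even when $G$ is of moderate size. For instance, the operator $F_i(y)=-1/(y_i+\delta)$ on $[0,1]^n$ has $l\ge1/\delta$ but $G\le n$. We ask whether P3 is needed, and how far the factor $l^2$ can be lowered when the size of $G$ is given. The answers depend on whether the constraint used in Step 2 is affine, so we also consider the following variant.

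**Algorithm 1.1.**

**Step 0:** Choose $x^0\in K$ and let $k:=0$.

**Step 1:** If $G(x^k)=0$, stop. Otherwise choose $y^k\in K$ and an affine function $\ell_k$ with

$$\ell_k\le f(y^k,\cdot)\ \text{ on }K,\qquad \ell_k(x^k)\ge\eta G(x^k).$$

**Step 2:** Let $x^{k+1}$ minimize $[\ell_k]_++\frac1{2\alpha_k}\|\cdot-x^k\|^2$ over $K$.

**Step 3:** Increase $k$ by one and return to Step 1.

A *run* is any sequence produced by admissible choices; in particular, $G(x^k)<+\infty$ along a run. Under P3, one may choose $y^k$ as in Algorithm BFL and linearize $f(y^k,\cdot)$ at $x^k$ with a subgradient of norm at most $l$. **For a VI, Algorithm BFL is Algorithm 1.1 with $\ell_k=f(y^k,\cdot)$.** Linearization itself is not new. Subgradient half-spaces are used in [9], and Step 2 is a truncated-model step in the sense of [2].

We prove the following.

1. Without P3, a run of Algorithm BFL can converge to a non-solution, even if $f$ is monotone, $G=\mathrm d(\cdot,S)$, and E1 and E2 hold with $\gamma=1$. With P3 added, its ratio can be $1-1/(l^2-1)$ (Theorem 5.1).

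2. If $L\ne\emptyset$, every run of Algorithm 1.1 converges to a point of $S$. None of E1, E2 and P3 is needed (Theorem 3.1).

3. Fix a convex body $K$ in dimension $n\ge2$, a bound on $G$, and $\eta,\underline\alpha$. If $S\neq\emptyset$ and the $\ell_k$ have slope at most $l$, then, for large $l$ and small $\varepsilon$, Algorithm 1.1 reaches $G(x^k)\le\varepsilon$ within
$$O\big(\varepsilon^{-2}\log^{n-1}l+\log^nl\big)$$
iterations (Theorem 4.5). For each $\eta<1$, this is the exact worst-case order of Algorithm BFL for monotone VIs on the cube (Theorem 5.2).

Bounds with no dependence, or logarithmic dependence, on a Lipschitz constant are known for other methods. These include radial and normalized subgradient methods [13, 7] and ellipsoid-type methods [10, 1]. The quantity $\sup G$ is used as a measure of scale in [10]. For the steps considered here, which use neither an interior point nor past constraints, we know of no earlier bound that is polylogarithmic in $l$.

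Section 2 collects two lemmas. Sections 3 and 4 treat the convergence and the complexity of Algorithm 1.1, and Section 5 contains the lower bounds.

## 2. Notations and preliminaries

We write $\bar{\mathbf B}(x,r)$ for a closed ball, $P_Z$ for the projection onto $Z$, $\mathrm d(\cdot,Z)$ for the distance to $Z$, and $[t]_+:=\max\{t,0\}$. The function $G$ is convex and lower semicontinuous.

We shall identify proximal steps by the following optimality condition. If

$$x^+=P_K(x-\alpha u)\quad\text{and}\quad\varphi(z)\ge\varphi(x^+)+\langle u,z-x^+\rangle\ \text{ for each }z\in K,\tag{2.1}$$

then $x^+$ minimizes $\varphi+\frac1{2\alpha}\|\cdot-x\|^2$ over $K$.

For a run of Algorithm 1.1, put

$$v^k:=\nabla\ell_k,\qquad w_k:=\|v^k\|,\qquad g_k:=\ell_k(x^k)>0,\qquad s_k:=\|x^{k+1}-x^k\|,$$

with the convention $g_k/0=+\infty$.

**Lemma 2.1.** *For each $k$ there is $h_k>0$ such that*

$$x^{k+1}=P_K(x^k-h_kv^k),\qquad \ell_k(x^{k+1})\ge0,\qquad h_k\ge\min\{\underline\alpha,\ g_k/w_k^2\},\tag{2.2}$$

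*and $h_k=\alpha_k$ if $\ell_k(x^{k+1})>0$. For $z\in K$ and $j<m$, (2.2) implies*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-s_k^2+2h_k\big(\ell_k(z)-\ell_k(x^{k+1})\big),\tag{2.3}$$

$$\langle z-x^m,x^j-x^m\rangle\le\tfrac12\|x^j-x^m\|^2+G(z)\sum_{k=j}^{m-1}h_k.\tag{2.4}$$

*If also $\ell_k(z)\le0$, then*

$$\|x^k-z\|^2-\|x^{k+1}-z\|^2\ge s_k^2+2h_k\ell_k(x^{k+1})\ge\min\{\underline\alpha g_k,\ g_k^2/w_k^2\}.\tag{2.5}$$

*Proof.* Optimality in Step 2 gives $x^{k+1}=P_K(x^k-h_kv^k)$, where $h_k/\alpha_k$ is a subgradient of $[\cdot]_+$ at $\ell_k(x^{k+1})$. If this value were negative, then $h_k=0$ and $x^{k+1}=x^k$, contrary to $g_k>0$. If it is positive, then $h_k=\alpha_k$. If it is zero, then $g_k\le w_ks_k\le h_kw_k^2$. This proves (2.2).

Inequality (2.3) is a rearrangement of $\langle x^k-h_kv^k-x^{k+1},z-x^{k+1}\rangle\le0$. Summing it and using $\ell_k\le G$ gives

$$\|x^m-z\|^2\le\|x^j-z\|^2+2G(z)\sum_{k=j}^{m-1}h_k,$$

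which is (2.4).

The first inequality in (2.5) follows from (2.3). For the second, let $h:=\min\{\underline\alpha,g_k/w_k^2\}$. Then

$$s_k^2+2h_k\ell_k(x^{k+1})\ge s_k^2+2h(g_k-w_ks_k)\ge2hg_k-h^2w_k^2\ge hg_k.\qquad\square$$

It is classical that pairwise non-acute vectors in an open half-space are linearly independent (cf. [8, §10.1]). We need a quantitative form of this fact.

**Lemma 2.2.** *Let $b>0$ and $\|a\|\le1$. Suppose that unit vectors $e_1,\dots,e_q\in\mathbb R^n$ satisfy $\langle e_i,a\rangle\ge b$, and $\langle e_i,e_j\rangle\le b^2/2$ for $i\ne j$. Then $q\le n$. If $q=n$, $\rho\ge0$ and $\langle e_i,z\rangle\le\rho$ for all $i$, then*

$$\langle e_1+\dots+e_n,z\rangle\le2n\rho-\tfrac b2\|z\|.\tag{2.6}$$

*Proof.* Given real numbers $t_i$, let $t_+:=\sum[t_i]_+$ and $t_-:=\sum[-t_i]_+$. Separating positive and negative coefficients, we get

$$\Big\|\sum t_ie_i\Big\|^2\ge b^2(t_+^2+t_-^2-t_+t_-)\ge\frac{b^2}4\Big(\sum|t_i|\Big)^2.$$

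So the vectors are linearly independent.

If $q=n$, write $z=\sum t_ie_i$. Then $\|z\|^2\le\frac2b\|z\|\max_i|\langle e_i,z\rangle|$. Summing the inequalities $\langle e_i,z\rangle\le2\rho-|\langle e_i,z\rangle|$ now gives (2.6). □

## 3. Convergence analysis of Algorithm 1.1

When the slopes $w_k$ are unbounded, short steps do not imply a small gap. We examine instead the direction from which the iterates approach their limit. For general Fejér monotone sequences, such directions are studied in [5].

**Theorem 3.1.** *Suppose that a run of Algorithm 1.1 satisfies $L\neq\emptyset$, as is the case when $S\ne\emptyset$. Then it stops at, or converges to, a point of $S$. In particular, this holds for Algorithm BFL applied to a VI.*

*Proof.* Assume that the run is infinite. By (2.5), it is Fejér monotone with respect to $L\supseteq S$, and hence bounded. Since $h_k\ge\underline\alpha$ whenever $\ell_k(x^{k+1})>0$, (2.5) also gives

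$$s_k\to0,\qquad\ell_k(x^{k+1})\to0.\tag{3.1}$$

If $\liminf G(x^k)=0$, then some cluster point lies in $S$, and the whole sequence converges to it (cf. [4, Theorem 2.16]). Suppose therefore that $\inf_kg_k>0$. We derive a contradiction.

Let $V$ be the affine hull of the iterates. By (3.1), it is not a single point. Some iterates are the vertices of a simplex spanning $V$, and $G$ is bounded on this simplex by convexity. Thus there are $c\in V$ and $r,M>0$ such that $V\cap\bar{\mathbf B}(c,r)\subseteq K$ and $G\le M$ on this set.

Let $\tilde w_k$ be the slope of the restriction of $\ell_k$ to $V$. As $g_k-\ell_k(x^{k+1})\le\tilde w_ks_k$, (3.1) shows that $\tilde w_k\to\infty$. For large $k$ we then have $\ell_k(c)\le M-r\tilde w_k\le-r\tilde w_k/2$, and (2.3) yields

$$rh_k\tilde w_k\le\|x^k-c\|^2-\|x^{k+1}-c\|^2.\tag{3.2}$$

Taking $z=x^k$ in (2.3) gives $s_k\le h_k\tilde w_k$. Hence $\sum s_k<\infty$, and $x^k$ converges to some $x^*$.

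Put $d_j:=\|x^j-x^*\|$. Summing (3.2), we find $0<\sum_{k\ge j}h_k\tilde w_k=O(d_j)$. Consequently $d_j>0$ for large $j$, and

$$\sum_{k\ge j}h_k=o(d_j).$$

Fix $i$, take $z=x^i$ in (2.4), let $m\to\infty$ and divide by $d_j$. This gives

$$\limsup_{j\to\infty}\Big\langle x^i-x^*,\frac{x^j-x^*}{d_j}\Big\rangle\le0.$$

So a cluster point $e$ of the unit vectors $(x^j-x^*)/d_j$ satisfies $\langle x^i-x^*,e\rangle\le0$ for every $i$. Dividing by $d_i$ and passing to the subsequence defining $e$, we obtain $\|e\|^2\le0$, a contradiction. □

## 4. Complexity analysis of Algorithm 1.1

In this section $n\ge2$, and we consider a run with the following property.

**H.** We have $w_k\le l$ for all $k$. Some set $X\subseteq K$ of diameter at most $D$ contains the iterates, a point $\bar x\in S$ and a ball $\bar{\mathbf B}(c,r)$ with $r>0$. Moreover, $G\le M$ on $X$.

Fix $\varepsilon\in(0,M]$, and suppose that $G(x^k)>\varepsilon$ for $0\le k<N$. By an index we mean one of these $k$. Put

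$$Q:=\frac{M^2}{\varepsilon^2}+\frac{D^2}{\underline\alpha\,\varepsilon},\qquad\Lambda:=\log\Big(2+\frac{lD}M\Big).$$

The letter $C$ denotes positive constants that depend only on $n$, $\eta$ and $D/r$.

Dividing distances by $D$ and values by $M$ replaces $\alpha_k$ by $\alpha_kM/D^2$, and preserves $Q$, $\Lambda$ and $D/r$. In the lemmas and in the proof of Theorem 4.5, we therefore take $D=M=1$.

Let $\sigma_k:=h_kw_k$, so that $\sigma_k\ge s_k$. If $w_k\ge2/r$, then $\ell_k(c)\le1-rw_k\le-rw_k/2$, and (2.3) gives

$$r\sigma_k\le\|x^k-c\|^2-\|x^{k+1}-c\|^2\le2s_k.\tag{4.1}$$

Set $C_1:=256/(r^4\eta^2)$. An index $k$ is called *short* if

$$w_k\ge\frac2r,\qquad g_k\le\underline\alpha w_k^2,\qquad\sigma_k\le\frac{r\varepsilon}{2C_1},\tag{4.2}$$

and *long* otherwise.

**Lemma 4.1.** *The sequence $\|x^k-\bar x\|^2$ is nonincreasing, and it decreases by at least $1/(CQ)$ at each long index. Hence there are at most $CQ$ long indices.*

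*Proof.* Apply (2.5) with $z=\bar x$, and recall that $g_k\ge\eta\varepsilon$. If one of the first two conditions in (4.2) fails, the decrease is at least $\min\{\underline\alpha\eta\varepsilon,(r\eta\varepsilon/2)^2\}$. If only the third fails, it is at least $s_k^2\ge(r^2\varepsilon/(4C_1))^2$, by (4.1). □

To count the short indices, we grade them by $p_k:=\sigma_kw_k^2$. This is a version of the product of residual and slope that Radzik [12] used for the one-dimensional Newton method. For short $k$, (2.2) gives $g_k\le\sigma_kw_k$, and so

$$\eta G(x^k)\le\sqrt{\sigma_kp_k},\qquad h_k=\sigma_k^{3/2}p_k^{-1/2},\qquad\eta\varepsilon\le p_k\le\varepsilon l^2.\tag{4.3}$$

**Definition 4.2.** The *level* of a short index $k$ is $\lambda_k:=\lfloor\log_4(p_k/(\eta\varepsilon))\rfloor$. For $j<m\le N$, we say that $j$ *governs* $m$ if each of $j,\dots,m-1$ is short and has level at least $\lambda_j$.

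By (4.3), the levels are nonnegative and take at most $C\Lambda$ values. When $m$ is fixed and $j$ governs $m$, we write

$$\Sigma_j:=\sum_{k=j}^{m-1}\sigma_k,\qquad d_j:=\|x^j-x^m\|,\qquad e_j:=\frac{x^j-x^m}{d_j}.$$

Summing (4.1) gives

$$0<r\Sigma_j\le\|x^j-c\|^2-\|x^m-c\|^2\le2d_j\le2\Sigma_j,\tag{4.4}$$

so $e_j$ is well defined. Finally, put $b:=r/4$ and $\tau:=(r^2\eta b^2/36)^2$.

**Lemma 4.3.** *Suppose that $j$ governs $m$. Then:*

(i) *$\Sigma_j\le C_1\sigma_j$;*

(ii) *$\langle e_j,x^m-c\rangle\ge b$;*

(iii) *$\langle e_j,z-x^m\rangle\le C2^{-\lambda_j}$ for each $z\in X$;*

(iv) *if $i<j$ also governs $m$ and $\Sigma_j\le\tau\Sigma_i$, then $\langle e_i,e_j\rangle\le b^2/2$;*

(v) *at most $C$ indices govern $m$.*

*Proof.* For $j\le k<m$ we have $p_k\ge p_j/4$. Hence $\sum_{k=j}^{m-1}h_k\le2\Sigma_j^{3/2}p_j^{-1/2}$ by (4.3). From (2.4) and (4.4) we get

$$\langle e_j,z-x^m\rangle\le\frac{d_j}2+\frac4rG(z)\sqrt{\Sigma_j/p_j}\qquad\text{for each }z\in X.\tag{4.5}$$

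The choice $z=x^j$ gives

$$\frac{d_j}2\le\frac4rG(x^j)\sqrt{\Sigma_j/p_j}.\tag{4.6}$$

By (4.3) and (4.4), it follows that $r\Sigma_j/4\le\frac4{r\eta}\sqrt{\sigma_j\Sigma_j}$. This is (i).

In particular, $d_j\le\Sigma_j\le r\varepsilon/2\le r/2$. Also, (4.4) gives $rd_j\le d_j^2+2d_j\langle e_j,x^m-c\rangle$. These two facts prove (ii).

Since $G\le1$ on $X$, (4.5) and (4.6) bound the left side of (iii) by $\frac8r\sqrt{\Sigma_j/p_j}$. As $\Sigma_j\le\varepsilon$ and $p_j\ge4^{\lambda_j}\eta\varepsilon$, (iii) follows.

For (iv), take $z=x^i$ in (4.5). Using $p_j\ge p_i/4$ and $\eta G(x^i)\le\sqrt{\Sigma_ip_i}$, we obtain

$$d_i\langle e_i,e_j\rangle\le\frac{\Sigma_j}2+\frac8{r\eta}\sqrt{\Sigma_i\Sigma_j}\le\frac9{r\eta}\sqrt{\Sigma_i\Sigma_j}.$$

Since $d_i\ge r\Sigma_i/2$, this gives $\langle e_i,e_j\rangle\le18\sqrt\tau/(r^2\eta)=b^2/2$.

Finally, let $j_1<\dots<j_q$ govern $m$. By (i),

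$$\Sigma_{j_{t+1}}\le\Sigma_{j_t}-\sigma_{j_t}\le(1-1/C_1)\Sigma_{j_t}.$$

Put $\kappa:=\lceil C_1\log(1/\tau)\rceil$. If $q>n\kappa$, then by (ii) and (iv), the $n+1$ vectors belonging to $j_1,j_{1+\kappa},\dots,j_{1+n\kappa}$ contradict Lemma 2.2. This proves (v). □

We now arrange the short indices in a forest. A *block* is a maximal interval of short indices. The *parent* of a short index $k$ is the largest $j<k$ in its block with $\lambda_j<\lambda_k$. If there is no such $j$, then $k$ is a *root*. A child $k$ of $j$ is *light* if $\sigma_k\le\tau\sigma_j/C_1$, and *heavy* otherwise. By induction along the path to the root,

$$k\text{ and all its ancestors govern }k+1.\tag{4.7}$$

**Lemma 4.4.** (i) *Each block has at most $C$ roots of any one level. Each index has at most $C$ children of any one level, and at most $C$ heavy children.*

(ii) *A path from a root to an index $k$ has at most $C$ members, of which at most $n-1$ are light children.*

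(iii) *Suppose that this path has $n-1$ light children and that its root has level $\lambda$. Then there is $u\in\bar{\mathbf B}(0,n)$ such that*

$$\langle u,z-x^{k+1}\rangle\le C2^{-\lambda}-\tfrac b2\|z-x^{k+1}\|\qquad\text{for each }z\in X.\tag{4.8}$$

*Proof.* Let $k_1<\dots<k_q$ have the same level and be either roots of one block or children of one index. No index between $k_1$ and $k_q$ has a lower level. So they all govern $k_q+1$, and $q\le C$ by Lemma 4.3(v).

If $k$ is the last child of $j$, then $j$ governs $k+1$. By Lemma 4.3(i), the values of $\sigma$ over the children of $j$ sum to at most $C_1\sigma_j$. Thus at most $C_1^2/\tau$ children are heavy. This proves (i).

The bound on the length of a path follows from (4.7) and Lemma 4.3(v). Let $m:=k+1$, let $j_0$ be the root, and let $j_1<\dots<j_q$ be the light children on the path. If $j'$ is the parent of $j_t$, then $j'\ge j_{t-1}$, and therefore

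$$\Sigma_{j_t}\le C_1\sigma_{j_t}\le\tau\sigma_{j'}\le\tau\Sigma_{j_{t-1}}.$$

By Lemma 4.3(ii) and (iv), Lemma 2.2 applies to $e_{j_0},\dots,e_{j_q}$, so $q\le n-1$. This proves (ii).

All these indices have level at least $\lambda$. If $q=n-1$, then Lemma 4.3(iii) and (2.6) give (4.8) with $u:=\sum_te_{j_t}$. □

We can now prove the main estimate.

**Theorem 4.5.** *Let $n\ge2$ and $0<\varepsilon\le M$, and let a run of Algorithm 1.1 satisfy* H. *If $G(x^k)>\varepsilon$ for $0\le k<N$, then*

$$N\le C\big(Q\Lambda^{n-1}+\Lambda^n\big),$$

*where $C$ depends only on $n$, $\eta$ and $D/r$.*

*Proof.* By Lemma 4.4, the trees have bounded depth, and each index has at most $C$ heavy and $C\Lambda$ light children. Counting paths according to their pattern of light and heavy children, we see that a tree has at most $C\Lambda^q$ members if each path from its root contains at most $q$ light children.

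Call a root *deep* if some path from it contains $n-1$ light children. By Lemma 4.1 there are at most $CQ$ blocks, and hence at most $CQ\Lambda$ roots. So the trees whose roots are not deep have at most

$$CQ\Lambda\cdot\Lambda^{n-2}=CQ\Lambda^{n-1}$$

members in total. Each remaining tree has at most $C\Lambda^{n-1}$ members. It therefore suffices to show that there are at most $C(Q+\Lambda)$ deep roots.

For each deep root, fix $m=k+1$ and $u$ as in Lemma 4.4(iii). Partition $\bar{\mathbf B}(0,n)$ into at most $C$ cells of diameter at most $b/2$. Consider two deep roots of level $\lambda$ whose vectors $u,u'$ lie in one cell, and let $m\le m'$ be the associated integers. Write (4.8) for the first with $z=x^{m'}$ and for the second with $z=x^m$. Adding, we get

$$b\|x^m-x^{m'}\|\le C2^{-\lambda}+\langle u'-u,x^{m'}-x^m\rangle\le C2^{-\lambda}+\tfrac b2\|x^m-x^{m'}\|.$$

Hence $\|x^m-\bar x\|^2-\|x^{m'}-\bar x\|^2\le C2^{-\lambda}$. By Lemma 4.1, at most $CQ2^{-\lambda}$ long indices lie in $[m,m')$.

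Thus the deep roots with a given level $\lambda$ and a given cell occupy at most $1+CQ2^{-\lambda}$ blocks. Each block contains at most $C$ of them. Summing over the cells and levels gives $C(\Lambda+Q)$, as required. □

Under a two-sided error bound, we obtain a linear rate in which $l$ appears only through its logarithm.

**Corollary 4.6.** *Let $n\ge2$, $S\ne\emptyset$, $\bar{\mathbf B}(c,r)\subseteq K$ with $r>0$, and $\Delta:=\mathrm d(x^0,S)>0$. Suppose that $w_k\le l$ for all $k$ and that*

$$\gamma^{-1}\mathrm d(x,S)\le G(x)\le\mu\,\mathrm d(x,S)\qquad\text{for each }x\in K\cap\bar{\mathbf B}(x^0,4\Delta).$$

*Put $R:=\|x^0-c\|+r+3\Delta$. Then Algorithm 1.1 halves $\mathrm d(x^k,S)$ within every*

$$C\Big[\Big(\gamma^2\mu^2+\frac{\gamma\Delta}{\underline\alpha}\Big)\log^{n-1}\Big(2+\frac l\mu\Big)+\log^n\Big(2+\frac l\mu\Big)\Big]$$

*iterations, where $C$ depends only on $n$, $\eta$ and $R/r$. The limit $x^*$ satisfies $\|x^k-x^*\|\le2\,\mathrm d(x^k,S)$.*

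*Proof.* Fix $j$ with $d:=\mathrm d(x^j,S)>0$, and let $\bar x:=P_S(x^j)$. By Fejér monotonicity, $d\le\Delta$, $\|\bar x-x^0\|\le3\Delta$, and all later iterates lie in $X:=K\cap\bar{\mathbf B}(\bar x,d)$. This also gives the last assertion.

The homothety with center $\bar x$ and ratio $d/R$ maps $\bar{\mathbf B}(c,r)$ into $X$. Apply Theorem 4.5 to the run starting at $x^j$, with $D=2d$, $M=\mu d$ and $\varepsilon=d/(2\gamma)$. An iterate with $G(x^k)\le\varepsilon$ has $\mathrm d(x^k,S)\le d/2$. □

**Remark 4.7.** Step 2 entered the proof of Theorem 4.5 only through (2.2). Polyak's projected step [11], with $h_k=g_k/w_k^2$, satisfies (2.2) for every $\underline\alpha$. So the theorem also holds for that method, with $Q=M^2/\varepsilon^2$.

## 5. Examples and lower bounds

Our first construction shows that Theorem 3.1 and Corollary 4.6 fail for Algorithm BFL when $f(y,\cdot)$ is not affine. Each selected constraint is the maximum of two functions. A steep one makes the constraint most violated, while the other determines the step.

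**Theorem 5.1.** *Let $K=\{x\in\mathbb R^3:x_1,x_2\ge0\}$, and let $\{\alpha_k\}$ be given. In each of the two cases below, there are a monotone $f$ and a run of Algorithm BFL, admissible for every $\eta\in(0,1]$, such that $L=S\ne\emptyset$, $G=\mathrm d(\cdot,S)$, and* E1 *and* E2 *hold on $K$ with $\gamma=1$.*

(i) *The run converges to a point that does not solve EP.*

(ii) *For a prescribed $l\ge\sqrt5$, condition* P3 *holds on $K$ with constant $l$, and*

$$\mathrm d(x^{k+1},S)=\Big(1-\frac1{l^2-1}\Big)\mathrm d(x^k,S)>0\qquad\text{for each }k\ge1.$$

*Proof.* Let $\frac12\ge\beta\ge\delta_1\ge\delta_2\ge\dots>0$, and put

$$Z:=\{x\in K:x_1+x_2+\beta x_3\le0\},\qquad g:=\mathrm d(\cdot,Z).$$

The polar cone of $Z$ is $Z^\circ=\{u:u_3\ge\max\{0,\beta u_1,\beta u_2\}\}$. For nonzero $u\in Z^\circ$, we have $g(u)=\|u\|$ and $\langle u/\|u\|,\cdot\rangle\le g$.

*The iterates.* Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis. Put $i(k):=1$ for odd $k$ and $i(k):=2$ for even $k$. Define

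$$t_1:=\underline\alpha/2,\qquad t_{k+1}:=(1-\beta\delta_k)t_k,\qquad x^k:=t_k(\delta_k\mathbf e_{i(k)}+\mathbf e_3)\quad(k\ge1).$$

Both $x^k$ and

$$x^k-x^{k+1}=t_k\delta_k\mathbf e_{i(k)}-t_{k+1}\delta_{k+1}\mathbf e_{i(k+1)}+\beta\delta_kt_k\mathbf e_3$$

lie in $Z^\circ$. Furthermore,

$$\langle x^k-x^{k+1},x^{k+1}\rangle=t_{k+1}(\beta\delta_kt_k-\delta_{k+1}^2t_{k+1})\ge0.$$

Hence $x^{k+1}$ is the projection of $x^k$ onto the closed convex set

$$Z_k:=Z+\{\theta x^{k+1}:0\le\theta\le1\}\subseteq K.$$

*The constraints.* For $k\ge1$, define

$$\psi_k(x):=\frac{\langle x^k,x\rangle}{\|x^k\|}-\frac{x_{i(k+1)}}{\delta_{k+1}},\qquad\varphi_k:=\max\{\mathrm d(\cdot,Z_k),\psi_k\}.$$

The linear function $\psi_k$ satisfies $\psi_k\le g$ on $K$, $\psi_k(x^k)=g(x^k)$ and $\psi_k(x^{k+1})\le0$. It is therefore nonpositive on $Z_k$. So $0\le\varphi_k\le g$ on $K$, the zero set of $\varphi_k$ is $Z_k$, and $\varphi_k(x^k)=g(x^k)$. Also, $\varphi_k$ is Lipschitz with constant $(1+\delta_{k+1}^{-2})^{1/2}$.

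*The bifunction.* For $k\ge0$, put $y^k:=-4(k+1)\beta^{-1}\mathbf e_3$. The sets $K\cap\bar{\mathbf B}(y^k,1)$ are disjoint and contained in $Z$. Define

$$f(y,x):=g(x)-g(y)-\sum_{k\ge1}\big[1-\|y-y^k\|\big]_+\big(g(x)-\varphi_k(x)\big).$$

The sum is locally finite, so $f$ is continuous. For each $y$, either $f(y,\cdot)=g-g(y)$, or $y\in Z$ and $f(y,\cdot)$ is a convex combination of $g$ and one $\varphi_k$. In both cases it is convex and vanishes at $y$. Since $f(y,x)\le g(x)-g(y)$, the bifunction is monotone.

We have $f(y^0,\cdot)=g$, and $f(y^k,\cdot)=\varphi_k$ for $k\ge1$. Consequently $G=g$, $L=S=Z$, and E1 and E2 hold with $\gamma=1$. No point $x\notin Z$ solves EP, because $f(x,0)=-g(x)<0$.

*The run.* Let $x^0:=(1+\alpha_0/\|x^1\|)x^1$. Each $y^k$ maximizes $f(\cdot,x^k)$. For $k=0$, Step 2 yields $x^1$, by (2.1) with $u=x^1/\|x^1\|$. For $k\ge1$, the vector $u=(x^k-x^{k+1})/\alpha_k$ is normal to $Z_k$ at $x^{k+1}$, and $\|u\|\le\|x^k\|/\underline\alpha\le1$. Thus

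$$\varphi_k\ge\mathrm d(\cdot,Z_k)\ge\langle u,\cdot-x^{k+1}\rangle,$$

and Step 2 yields $x^{k+1}$ by (2.1).

For (i), take $\beta=\frac12$ and $\delta_k=2^{-k}$. Then $t_k\to t_\infty>0$, and $x^k\to t_\infty\mathbf e_3\notin Z$. For (ii), take $\delta_k=\beta=(l^2-1)^{-1/2}$. □

In case (ii), Corollary 4.6 applies with $\gamma=\mu=1$ and $\|x^0\|\le2\bar\alpha$. On the same problem and from the same point, every run of Algorithm 1.1 with $w_k\le l$ halves the error in $O(\log^3l)$ iterations. The above run of Algorithm BFL needs order $l^2$.

We next show that both terms in Theorem 4.5 are necessary.

**Theorem 5.2.** *Let $n\ge2$, $\eta\in(0,1)$ and $K=[0,1]^n$. There are $c_0,l_0>0$ depending only on $n$ and $\eta$, and $\varepsilon_0>0$ depending also on $\underline\alpha$, with the following property. For $l\ge l_0$ and $0<\varepsilon\le\varepsilon_0$, there is a VI on $K$ whose operator $F$ is the gradient of a separable $C^1$ convex function, with*

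$$S\ne\emptyset,\qquad\|F\|\le l,\qquad G\le n,$$

*and there is a run of Algorithm BFL such that*

$$G(x^k)>\varepsilon\qquad\text{for each }k<c_0\big(\varepsilon^{-2}\log^{n-1}l+\log^nl\big).$$

*Proof.* We make $d$ coordinates, labelled $1,\dots,d$, behave as the digits of a counter. The choice $d=n$ gives the second term. The choice $d=n-1$ gives the first, and in that case the remaining coordinate is labelled $0$.

*Parameters.* Put

$$A:=\frac{10}{1-\eta},\qquad\theta:=A^{-n-1},\qquad E:=2\varepsilon,\qquad T:=\lfloor3^{-n}\log_A(l/n)\rfloor.$$

Choose $l_0$ and $\varepsilon_0$ so that $T\ge n$ and $E\le\min\{\underline\alpha,A^{-n}/2\}$. For $1\le i\le d$ and $1\le t\le T$, let

$$\omega_i:=EA^i,\qquad b_i:=EA^{-(3^i-3)T},\qquad b_{i,t}:=A^{t-T}b_i.$$

For coordinate $0$, let $\omega_0:=(1+2/A)E$ and $b_0:=b_{0,1}:=\frac12$.

Write $b_i':=(1+\theta)b_i$ and $\mu_i:=\sum_{j>i}b_j'$. For $i\ge1$ we have $\mu_i\le4EA^{-6T}\le\theta E$. Therefore

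$$\nu_i:=\mu_i/\omega_i\le\theta\quad(i\ge1),\qquad\mu_0\le(1+1/A)E.\tag{5.1}$$

*The operator.* Let the $i$th component of $F(y)$ be $F_i(y_i)$, where

$$F_i(u):=-\frac{\omega_i}{\max\{u,b_{i,1}\}}\ \text{ on }[0,b_i],\qquad F_i(u):=1\ \text{ on }[b_i',1],$$

and $F_i$ is affine on $[b_i,b_i']$. Each $F_i$ is continuous and nondecreasing, and has a zero $\zeta_i\in(b_i,b_i')$. The point with coordinates $\zeta_i$ lies in $S$. Since $|F_i|\le A^{3^nT}$, we have $\|F\|\le l$.

The gap function is $G(x)=\sum_iG_i(x_i)$, where $G_i(\xi):=\max_{0\le u\le1}F_i(u)(\xi-u)$. For $\xi\le b_i$, only $u\in(\xi,\zeta_i)$ can give a positive value. Considering $u\le b_i$ and $u>b_i$ separately, we find

$$G_i(\xi)\le\omega_i(1+\theta-\xi/b_i)\qquad\text{for }0\le\xi\le b_i.\tag{5.2}$$

For every $\xi\in[0,1]$, we have $G_i(\xi)\le\max\{1,G_i(0)\}\le1$. Thus $G\le n$.

*The states.* For $i\ge1$, put $a_{i,0}:=0$ and $a_{i,t}:=(1-\nu_i)b_{i,t}$. A *state* is a point $x$ with $x_i=a_{i,t_i}$ for some digits $t_1,\dots,t_d\in\{0,\dots,T\}$, and with $0\le x_0\le1/(4A)$ if coordinate $0$ is present. Its *type* is the largest $i$ with $t_i<T$, or $0$ if there is none. States of type $0$ will be used only when $d=n-1$.

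At a state of type $i$, (5.1) and (5.2) give

$$G(x)\le(1+\theta)\sum_{j\le i}\omega_j+2\theta\sum_{j>i}\omega_j\le(1+\theta)\Big(1+\frac2A\Big)EA^i+\frac{4E}A\le\Big(1+\frac8A\Big)EA^i.$$

We shall exhibit $y\in K$, $h\in(0,E]$ and a next state $x^+$ such that

$$f(y,x)\ge(1-2/A)EA^i,\qquad f(y,x^+)=0,\qquad x^+=P_K(x-hF(y)).\tag{5.3}$$

The first relation shows that $G(x)>\varepsilon$. It also makes $y$ admissible in Step 1, since $(1-2/A)/(1+8/A)\ge1-10/A=\eta$. The other two show that Step 2 produces $x^+$: apply (2.1) with $u=(h/\alpha_k)F(y)$, noting that $h\le\alpha_k$.

*Type $i\ge1$.* Write $t:=t_i$. Let $x^+$ be obtained by raising digit $i$ to $t+1$ and resetting all later digits to $0$. Choose

$$y_j:=\zeta_j\ \ (j<i),\qquad y_i:=b_{i,t+1},\qquad y_j:=b_j'\ \ (j>i).$$

Then

$$f(y,z)=\omega_i\Big(1-\nu_i-\frac{z_i}{b_{i,t+1}}\Big)+\sum_{j>i}z_j,$$

which gives the first two relations in (5.3).

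Take $h:=(a_{i,t+1}-a_{i,t})b_{i,t+1}/\omega_i$, so that $h\le b_i^2/\omega_i\le E$. If $i<d$, then also

$$h\ge\frac{b_{i,1}^2}{A\omega_i}=EA^{-(2\cdot3^i-4)T-i+1}\ge b_{i+1}.$$

Thus $x-hF(y)$ agrees with $x^+$ in the coordinates up to $i$, and is nonpositive in the later ones. This proves the third relation.

*Type $0$.* Let $x^+$ have all digits $0$ and $x_0^+:=x_0+2\omega_0E$, and suppose that $x_0^+\le1/(4A)$. Choose

$$y_0:=x_0^++\frac{\mu_0}{2\omega_0},\qquad y_j:=b_j'\ \ (j\ge1).$$

By (5.1), $y_0\le\frac1{4A}+\frac{A+1}{2(A+2)}\le\frac12$. Hence $F_0(y_0)=-2\omega_0$, and

$$f(y,z)=2\omega_0(x_0^+-z_0)+\sum_{j\ge1}z_j.$$

Since $x_1\ge(1-\theta)E$, and $x_j\le E$ for all $j\ge1$, (5.3) holds with $h=E$.

*Counting.* Start at the origin. If $d=n$, the run makes $(T+1)^n-1$ steps from states with $G>\varepsilon$.

If $d=n-1$, each full cycle of the counter takes $(T+1)^{n-1}$ steps and raises $x_0$ by at most $4E^2$. So at least

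$$\Big\lfloor\frac1{16AE^2}\Big\rfloor\ge\frac1{128A\varepsilon^2}$$

cycles are possible.

As $T$ is at least a constant multiple of $\log l$, the better of the two choices of $d$ proves the theorem. □

We close with three conclusions.

- For general bifunctions, P3 cannot be removed from [3, Theorem 4.4], and the quadratic dependence on $l$ cannot be lowered. This remains so for monotone problems with $G=\mathrm d(\cdot,S)$.

- For VIs with a Minty solution, Algorithm BFL needs neither P3 nor error bounds to converge. For fixed $n\ge2$ and $\eta<1$, small $\varepsilon$ and large $l$, its worst-case iteration count on the cube with $G\le n$ and $\|F\|\le l$ is $\Theta(\varepsilon^{-2}\log^{n-1}l+\log^nl)$.

- The constants in this estimate depend on the dimension and have not been optimized. The upper bound includes $\eta=1$, but Theorem 5.2 uses $\eta<1$, and we do not claim that the order is sharp under exact control.

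## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, arXiv:2504.03432.

[2] H. Asi and J. C. Duchi, *Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity*, SIAM J. Optim. **29** (2019), 2257–2290.

[3] J. F. Bao, D. H. Fang and C. Li, *Iterative algorithms for equilibrium problems based on proximal-like methods*, J. Nonlinear Convex Anal. **15** (2014), 89–104.

[4] H. H. Bauschke and J. M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Review **38** (1996), 367–426.

[5] H. H. Bauschke, M. Krishan Lal and X. Wang, *Directional asymptotics of Fejér monotone sequences*, Optim. Lett. **17** (2023), 531–544.

[6] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Stud. **63** (1994), 123–145.

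[7] B. Grimmer, *Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity*, SIAM J. Optim. **29** (2019), 1350–1365.

[8] J. E. Humphreys, *Introduction to Lie Algebras and Representation Theory*, Springer, New York, 1972.

[9] A. N. Iusem and W. Sosa, *Iterative algorithms for equilibrium problems*, Optimization **52** (2003), 301–316.

[10] A. Nemirovski, S. Onn and U. G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res. **35** (2010), 52–78.

[11] B. T. Polyak, *Minimization of unsmooth functionals*, USSR Comput. Math. Math. Phys. **9** (1969), no. 3, 14–29.

[12] T. Radzik, *Newton's method for fractional combinatorial optimization*, in Proc. 33rd IEEE Symposium on Foundations of Computer Science, 1992, 659–669.

[13] J. Renegar, *"Efficient" subgradient methods for general convex optimization*, SIAM J. Optim. **26** (2016), 2649–2676.
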